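# Seminorm-Induced Oblique Projections with Arbitrary Component-Wise Delays for Consistent Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segal and Censor proved that a simultaneous subgradient projection algorithm with component-wise weights solves consistent convex feasibility problems in $R^n$ if it is synchronous and underrelaxed and its nonzero weights are bounded away from zero. We embed it in an asynchronous algorithm in which each variable lends part of a unit weight to every processor that reads it. Variables may be read and written one at a time, with unbounded delays. If the relaxation parameters stay away from 2 and each variable retains a fixed fraction of its weight, then the iterates converge, and the limit satisfies every constraint whose effective weights have a divergent sum. Under Slater's condition the convergence is linear, with an error bound that halves every $O(\kappa^2)$ epochs, where $\kappa$ is a condition number. The implied constant does not depend on the delays, the length of the epochs or the size of the problem.

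## 1 Introduction

Given convex functions $f_1,\dots,f_m:R^n\to R$ and their level-sets

$$Q_i=\{x\in R^n\mid f_i(x)\le 0\},\tag{1}$$

the *convex feasibility problem* (CFP) asks for a point of $Q=\cap_{i=1}^mQ_i$. For sparse problems, Segal and Censor [17] proposed the iteration

$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^mG_i^k\left(\Omega_i^{G_i^k}(x^k)-x^k\right).\tag{2}$$

The $G_i^k$ are nonnegative diagonal matrices that sum to $I$ and have the sparsity patterns of the current subgradients, and $\Omega_i^G$ is a subgradient projection in the seminorm induced by $G$. Their main result [17, Theorems 14 and 15] states that $\{x^k\}$ converges to a point of $Q$ if $Q\ne\emptyset$, $0<\theta\le\lambda_k\le1$, and all nonzero weights are at least some $\varepsilon>0$. They leave open both the rate of convergence and the combination of component-wise weighting with asynchronous techniques. We address both questions.

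In (2) all processors work on the same iterate, so all wait for the slowest. Without this synchronization, a processor uses a vector whose components were read at different times and which need never have been an iterate. The two standard ways of using such a vector can diverge, for any damping factor fixed independently of the problem (Proposition 5).

Our remedy is to treat $\sum_iG_i^k=I$ as a conservation law. Each variable owns one unit of weight. A processor that reads the variable borrows some of that weight, projects in the seminorm defined by its loans, and later returns each loan with a new value. The extra cost is one counter per variable. Without delays the algorithm reduces to (2).

Assume that $Q\neq\emptyset$ and that, for some $\eta>0$, all relaxation parameters lie in $[0,2-\eta]$ and each variable always retains weight at least $\eta$. We prove the following.

1. The iterates converge, with no bound on the delays or on the number of concurrent computations, no positive lower bound on the weights or relaxation parameters, and even if some results are never written. The limit lies in $Q_i$ whenever the effective weights given to the $i$-th constraint have a divergent sum (Theorem 8). This contains the main result of [17].
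2. Suppose that time is divided into *epochs*, in each of which earlier computations finish and every constraint receives total effective weight at least one. Then convergence, measured in epochs, is uniform over all schedules and weights. For linear equations it is uniformly linear (Theorem 12).
3. Under Slater's condition, the error bound halves every $\lceil100\kappa^2\eta^{-5}\rceil$ epochs, where $\kappa$ is the condition number (13) (Theorem 14). The order $\kappa^2$ is already needed by the synchronous iteration (2). Thus, for fixed $\eta$, arbitrary delays cost at most a constant factor in the worst-case number of epochs.

The results are theoretical, and we report no experiments.

### 1.1 Weights and delays: Earlier work

Component-wise weighting originates in the component averaging (CAV) method for linear equations [4]; see [3] for a later nonlinear, synchronous scheme. The divergent sum condition on scalar weights is due to Aharoni and Censor [1]. It was extended to continuous cutters by Censor, Reem and Zaknoon [5], who list discontinuous cutters, such as subgradient projections of nonsmooth functions, as a possible extension. See also [8] for projections onto separating hyperplanes. Linear convergence of subgradient projection methods under Slater's condition is known; see Kolobov, Reich and Zalas [13], whose estimates involve the length of the control window. None of these works allows delays.

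Asynchronous iterations go back to Chazan and Miranker [6]. Elsner, Koltracht and Neumann [7] treat paracontractions evaluated at whole past iterates, with bounded delays. Heaton and Censor [11] treat nonexpansive operators evaluated at whole past iterates, with delays at most $\tau$ and step sizes below $1/(2\tau+1)$. Hannah and Yin [10] allow unbounded component-wise delays in a randomized coordinate method. For deterministic delays their step sizes decrease with the delay, and convergence is obtained along subsequences of bounded delay. The method of Wu et al. [18] has delay-free parameters, but it is also a randomized coordinate method for a single operator. We know of no earlier deterministic convergence theorem for the general CFP with unbounded component-wise delays and relaxation parameters that do not depend on them.

Several of our tools are borrowed. Sending a conserved weight along with a value is the idea of push-sum and weighted gossip [12, 2]. The closest use of it that we know is Pang's dual ascent method [15] for strongly convex problems, in which proximal steps are scaled by such weights. Trapping the iterates near a cluster point is the strategy of [1]. Bounding the length of a trajectory by means of an interior point is classical [9], and sums of pairwise distances serve as potentials in the analysis of gossip algorithms [14]. The new steps are the use of the borrowed weights as the seminorm, a trapping lemma that survives partly outdated reads (Lemma 7), and the delay-free rate analysis.

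## 2 Relaxed subgradient oblique projections

We write $\|\cdot\|$ for the Euclidean norm and $|x|_G^2=\langle x,Gx\rangle$ for a diagonal $G\ge0$. The Moore–Penrose inverse of $G$ is $G^\dagger$.

A *cube* is a set $z+\rho[-1,1]^n$ with $\rho\ge0$. We call $L>0$ a *subgradient bound* on a cube $B$ if $\|t\|_1\le L$ for all $t\in\partial f_i(x)$, all $x\in B$ and all $i$. Such a bound exists because subgradients of finite convex functions are bounded on compact sets [16, Theorem 24.7]. It implies $|f_i(x)-f_i(x')|\le L\|x-x'\|_\infty$ on $B$.

**Definition 1** *Let $f:R^n\to R$ be convex with $F=\{x\mid f(x)\le0\}\ne\emptyset$. Let $v\in R^n$, $t\in\partial f(v)$, $G=\mathrm{diag}(g_1,\dots,g_n)\ge0$ and $\lambda\in[0,2]$. If $f(v)>0$, which forces $t\ne0$, and $g_j>0$ whenever $t_j\ne0$, put*

$$a:=\Big(\sum_{t_j\ne0}t_j^2/g_j\Big)^{-1}.$$

*Otherwise put $a:=0$. The oblique projection of $v$ and its relaxation are*

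$$\Omega^G(v):=v-af(v)G^\dagger t,\qquad y:=v+\lambda(\Omega^G(v)-v).$$

*We also define*

$$u:=G(v-y),\qquad d:=\lambda af(v)^2,\qquad \omega:=\begin{cases}\lambda a\|t\|^2,&\text{if }f(v)>0,\\ 1,&\text{if }f(v)\le0,\end{cases}$$

*and call $\omega$ the effective weight.*

When $G$ and $t$ have the same sparsity pattern, $\Omega^G$ is the operator of [17]. It is unchanged when $G$ is multiplied by a positive scalar. If $f(v)>0$, then

$$\omega\ge\lambda\min\{g_j\mid t_j\ne0\}.\tag{3}$$

**Lemma 2** *In the setting of Definition 1:*

*(i) $|v-y|_G^2=\lambda d\le2d$.*

*(ii) If $f(v)>0$ and $\|t\|_1\le L$, then $\omega f(v)\le L\|u\|_1$, $\ \omega f(v)^2\le L^2d$, and $f(v)\|u\|_1\le Ld$.*

*(iii) If $\rho\ge0$ and $z+\rho[-1,1]^n\subseteq F$, then*

$$|y-z|_G^2\le|v-z|_G^2-(2-\lambda)d-2\rho\|u\|_1.$$

**Proof.** All claims are trivial if $a=0$. Otherwise $u=\lambda af(v)t$ and $|G^\dagger t|_G^2=1/a$, which give (i) and (ii). The subgradient inequality at the point $z+\rho\,\mathrm{sgn}\,t\in F$ gives $\langle t,v-z\rangle\ge f(v)+\rho\|t\|_1$. Hence $\langle u,v-z\rangle\ge d+\rho\|u\|_1$. Substituting this in $|y-z|_G^2=|v-z|_G^2-2\langle u,v-z\rangle+\lambda d$ proves (iii). ■

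## 3 The algorithm

The work is divided into jobs, each of which performs one relaxed projection.

**Definition 3** *A job $\alpha$ consists of an index $i(\alpha)\in\{1,\dots,m\}$, a matrix $G_\alpha=\mathrm{diag}(g_{\alpha1},\dots,g_{\alpha n})\ge0$, a parameter $\lambda_\alpha\in[0,2]$, and reading, computing and writing times*

$$0\le r_{\alpha j}\le c_\alpha\le w_{\alpha j},\qquad j=1,\dots,n.$$

*The times are integers, except that $w_{\alpha j}=\infty$ is allowed. A schedule is a family of jobs such that, for each $k$, only finitely many of them have $\min_jr_{\alpha j}\le k$.*

We call the pair $(\alpha,j)$ a *loan* of weight $g_{\alpha j}$. It is *open at time $k$* if $r_{\alpha j}<k\le w_{\alpha j}$. The weights held by the $j$-th variable before and after the reads of step $k$ are

$$H_j^k:=1-\sum_{r_{\alpha j}<k\le w_{\alpha j}}g_{\alpha j},\qquad h_j^k:=1-\sum_{r_{\alpha j}\le k\le w_{\alpha j}}g_{\alpha j}.$$

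Thus $H_j^0=1$, $H_j^k\ge h_j^k$ and $H_j^{k+1}=h_j^k+\sum_{w_{\alpha j}=k}g_{\alpha j}$.

**Algorithm 4**

**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** Step $k$ has three phases.

*Read.* For every loan with $r_{\alpha j}=k$, set $v_{\alpha j}:=x_j^k$.

*Compute.* For every job with $c_\alpha=k$, choose $t_\alpha\in\partial f_{i(\alpha)}(v_\alpha)$. Obtain $y_\alpha$ from Definition 1, applied to $f_{i(\alpha)},v_\alpha,t_\alpha,G_\alpha,\lambda_\alpha$.

*Write.* For $j=1,\dots,n$, set

$$x_j^{k+1}:=\frac{1}{H_j^{k+1}}\Big(h_j^kx_j^k+\sum_{w_{\alpha j}=k}g_{\alpha j}y_{\alpha j}\Big).\tag{4}$$

We write $u_\alpha,d_\alpha,\omega_\alpha$ for the other quantities of Definition 1.

In an implementation, each variable is stored together with its current weight, and only access to a single such pair must be atomic. Neither clocks nor delays enter the computation. If $f_{i(\alpha)}$ does not depend on $x_j$, one may take $g_{\alpha j}=0$ and never access $x_j$; formally, $r_{\alpha j}=w_{\alpha j}=c_\alpha$. Our results concern individual runs, so the schedule and the weights may be chosen adaptively.

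The next example shows why some device such as (4) is needed. Let $P_i$ denote the orthogonal projection onto $Q_i$, and let $v$ be the vector that a processor has read. The update rules of [11] and [7] have, respectively, the forms

$$x\leftarrow x+\lambda(P_iv-v)\qquad\text{and}\qquad x\leftarrow x+\lambda(P_iv-x).\tag{5}$$

**Proposition 5** *Fix $\lambda\in(0,1]$ and either rule in (5), and allow the components of $v$ to be read at different times. There are finitely many lines through the origin of $R^2$, a periodic schedule for two processors and an initial point for which the iterates are unbounded.*

**Proof.** The first processor works without delay. By repeating an update it can approximate the projection onto any line. For unit vectors $\zeta,\zeta'$ at angle $\phi$, the product of the projections onto $N+1$ equally spaced lines, turning from $\zeta$ to $\zeta'$, is $\cos^N(\phi/N)\,\zeta'\zeta^T$. So the first processor can apply a matrix arbitrarily close to $\zeta'\zeta^T$. By continuity of the spectral radius, it suffices to use these limiting matrices and to find a period whose matrix has spectral radius greater than 1. Let $\zeta_1=(1,0)^T$, $\zeta_2=(0,1)^T$ and $\zeta_3=(1,1)^T/\sqrt2$, and let the period start at $x$.

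For the first rule, the second processor reads $v=x$, the first applies $-\zeta_1\zeta_1^T$, and the second writes, using the line spanned by $\zeta_2$. The matrix of the period is $-(1+\lambda)\zeta_1\zeta_1^T$.

For the second rule, the second processor reads $v_1=x_1$, the first applies $\zeta_2\zeta_1^T$, and the second reads $v_2$, which now equals $x_1$. The first then applies $\zeta_3\zeta_2^T$. The second writes, using the line spanned by $\zeta_3$, and the first applies $\zeta_1\zeta_3^T$. The matrix of the period is $(1+\lambda(\sqrt2-1))\zeta_1\zeta_1^T$. ■

## 4 Convergence analysis

The following conditions are assumed throughout this section.

**(A1)** The functions $f_i:R^n\to R$ are convex.

**(A2)** $Q\ne\emptyset$.

**(A3)** There is an $\eta\in(0,1]$ such that $\lambda_\alpha\le2-\eta$ for all jobs and $h_j^k\ge\eta$ for all $j$ and $k$.

Condition (A3) asks that the loans simultaneously drawn on a variable total at most $1-\eta$. It places no restriction on how long they are kept.

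### 4.1 Convergence for arbitrary schedules

The *value* at time $k$ of an open loan $(\alpha,j)$ is $v_{\alpha j}$ if $k\le c_\alpha$, and $y_{\alpha j}$ otherwise. Let $\pi_j^k$ be the probability measure on $R$ that has mass $H_j^k$ at $x_j^k$ and mass $g_{\alpha j}$ at the value of each open loan $(\alpha,j)$. Define

$$E_k(z):=\sum_{j=1}^n\int(\xi-z_j)^2\,d\pi_j^k(\xi),\qquad e_k:=\min_{z\in Q}E_k(z)^{1/2}.$$

By Minkowski's inequality, $E_k^{1/2}$ is convex and 1-Lipschitz. Moreover, $E_k(z)\ge\eta\|x^k-z\|^2$, $E_0(z)=\|x^0-z\|^2$ and $e_0=\mathrm{dist}(x^0,Q)$. For $p\le q\le\infty$ put

$$M_k:=\sum_{j=1}^n\Big(h_j^k(x_j^k-x_j^{k+1})^2+\sum_{w_{\alpha j}=k}g_{\alpha j}(y_{\alpha j}-x_j^{k+1})^2\Big),$$

$$T(p,q):=\sum_{p\le c_\alpha<q}d_\alpha+\sum_{p\le k<q}M_k,\qquad U(p,q):=\sum_{p\le c_\alpha<q}\|u_\alpha\|_1.$$

**Lemma 6** *If $\rho\ge0$ and $z+\rho[-1,1]^n\subseteq Q$, then, for $p\le q<\infty$,*

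$$E_q(z)+\eta T(p,q)+2\rho U(p,q)\le E_p(z).\tag{6}$$

**Proof.** We follow the measures through step $k$. Reading splits the mass at $x_j^k$ and leaves the measures unchanged. When job $\alpha$ computes, it holds all its $n$ loans, so the energy changes by $|y_\alpha-z|_{G_\alpha}^2-|v_\alpha-z|_{G_\alpha}^2$. By Lemma 2(iii) this is at most $-\eta d_\alpha-2\rho\|u_\alpha\|_1$. Writing moves several masses to their barycenter, which lowers the energy by exactly $M_k$. Summing over $k$ gives (6). ■

In particular, $\{e_k\}$ is nonincreasing. Applying (6) to a point $z^p\in Q$ with $E_p(z^p)=e_p^2$, we get

$$\eta T(p,\infty)\le e_p^2,\qquad \|x^k-z^p\|\le\eta^{-1/2}e_p\quad\text{for all }k\ge p.\tag{7}$$

The sequence $\{x^k\}$ itself need not be Fejér-monotone. The following lemma takes the place of that property. The point $x^*$ in it need not be feasible.

**Lemma 7** *Let $B$ be a cube, $x^*\in B$ and $\delta>0$. There is a $\tau>0$, depending only on these data, the $f_i$ and $\eta$, with the following property. Suppose that in some run, for some $p<q\le\infty$,*

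$$\|x^p-x^*\|^2\le\tau,\qquad T(p,q)\le\tau,\qquad v_\alpha\in B\ \text{ whenever }p\le c_\alpha<q.$$

*Then $\|x^k-x^*\|\le\delta$ for all integers $k$ with $p\le k\le q$.*

**Proof.** Let $D$ be the side length of $B$ and $L$ a subgradient bound on $B$. For $S\subseteq\{1,\dots,n\}$ consider the slice

$$B_S:=\{z\in B\mid z_j=x_j^*\text{ for all }j\notin S\}.$$

There are finitely many slices and they are compact. Hence there is a $\gamma>0$ such that $f_i\ge2\gamma$ on $B_S$ whenever $B_S\cap Q_i=\emptyset$. Decreasing $\delta$ if necessary, we assume that $L\delta\le\gamma$. Choose $\tau>0$ so that

$$\exp(3n/\eta)\left(2D\sqrt{2n\tau}+\Big(3+\frac{2DL}{\gamma}+\frac6\eta\Big)\tau\right)\le\eta\delta^2.\tag{8}$$

Call a loan *old* if it is open at time $p$. The old loans have total weight at most $n$. For $l\ge p$, let $\Lambda_l$ be $E_l(x^*)$ with the terms of the old loans omitted. Then $\Lambda_p\le\tau$ and $\Lambda_l\ge\eta\|x^l-x^*\|^2$.

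We argue by induction on $k$. The case $k=p$ follows from (8). Assume that $k<q$ and that $\|x^l-x^*\|\le\delta$ for $p\le l\le k$. Reading does not change $\Lambda$, so we examine the other two phases.

*Computing.* Let $p\le c_\alpha\le k$, and put $i=i(\alpha)$ and $S=S_\alpha:=\{j\mid r_{\alpha j}<p\}$. The job changes $\Lambda$ by

$$\Delta_\alpha:=\sum_{j\notin S}g_{\alpha j}\left((y_{\alpha j}-x_j^*)^2-(v_{\alpha j}-x_j^*)^2\right).$$

If there is a point $z\in B_S\cap Q_i$, then Lemma 2(iii) with $\rho=0$ yields

$$\Delta_\alpha\le\sum_{j\in S}g_{\alpha j}\left((v_{\alpha j}-z_j)^2-(y_{\alpha j}-z_j)^2\right)\le\sum_{j\in S}2u_{\alpha j}(v_{\alpha j}-z_j)\le2D\sum_{j\in S}|u_{\alpha j}|.$$

Suppose instead that $B_S\cap Q_i=\emptyset$. By the induction hypothesis, $|v_{\alpha j}-x_j^*|\le\delta$ for $j\notin S$. So $v_\alpha$ is within $\delta$ of $B_S$ in the maximum norm, and $f_i(v_\alpha)\ge\gamma$. Lemma 2(i) and (ii) now give

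$$\Delta_\alpha\le2D\|u_\alpha\|_1+|v_\alpha-y_\alpha|_{G_\alpha}^2\le(2DL/\gamma+2)\,d_\alpha.$$

The loans $(\alpha,j)$ with $c_\alpha\ge p$ and $j\in S_\alpha$ are old. Therefore, by the Cauchy–Schwarz inequality,

$$\sum_{p\le c_\alpha\le k}\ \sum_{j\in S_\alpha}|u_{\alpha j}|\le\Big(n\sum_{p\le c_\alpha\le k}|v_\alpha-y_\alpha|_{G_\alpha}^2\Big)^{1/2}\le\sqrt{2n\tau}.$$

Writing $\Delta_\alpha^+=\max(\Delta_\alpha,0)$, we conclude that

$$\sum_{p\le c_\alpha\le k}\Delta_\alpha^+\le2D\sqrt{2n\tau}+(2DL/\gamma+2)\tau.\tag{9}$$

*Writing.* By (4) and convexity, the writes of step $l$ increase $\Lambda$ by at most the sum of $g_{\alpha j}(y_{\alpha j}-x_j^*)^2$ over the old loans with $w_{\alpha j}=l$. Let $\beta_l$ be the total weight of these loans. We have

$$(y_{\alpha j}-x_j^*)^2\le3\left((y_{\alpha j}-x_j^{l+1})^2+(x_j^{l+1}-x_j^l)^2+(x_j^l-x_j^*)^2\right).$$

The weight returned to each variable is at most 1, and $\eta\|x^{l+1}-x^l\|^2\le M_l$. So the increase is at most $3(M_l+M_l/\eta+\beta_l\Lambda_l/\eta)$.

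Combining the phases, for $p\le l\le k$,

$$\Lambda_{l+1}\le\Big(1+\frac{3\beta_l}{\eta}\Big)\Lambda_l+\sum_{c_\alpha=l}\Delta_\alpha^++\frac6\eta M_l.$$

Each old loan is returned at most once, so $\sum_l\beta_l\le n$. Iterating the last inequality and using (9), we find that $\Lambda_{k+1}$ is at most the left-hand side of (8). Hence $\|x^{k+1}-x^*\|\le\delta$. ■

We can now prove the main result.

**Theorem 8** *Under (A1)–(A3), for every schedule, the sequence generated by Algorithm 4 converges to a point $x^*$. Moreover, $x^*\in Q_i$ for every $i$ such that*

$$\sum_{\alpha:\ i(\alpha)=i}\omega_\alpha=\infty.\tag{10}$$

*In particular, if (10) holds for all $i$, then $x^*\in Q$.*

**Proof.** By (7), all iterates lie in a cube $B$. Since $B$ is a product of intervals, all the $v_\alpha$ lie in it too. Let $x^*$ be a cluster point, let $\delta>0$, and take $\tau$ from Lemma 7. Since $T(0,\infty)<\infty$, there is a $p$ with $T(p,\infty)\le\tau$ and $\|x^p-x^*\|^2\le\tau$. The lemma gives $\|x^k-x^*\|\le\delta$ for all $k\ge p$. Thus $x^k\to x^*$.

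Suppose that $f_i(x^*)=2\gamma>0$. Only finitely many jobs read before any given step, so all but finitely many jobs with $i(\alpha)=i$ have $f_i(v_\alpha)\ge\gamma$. For those jobs, Lemma 2(ii) gives $\omega_\alpha\le L^2d_\alpha/\gamma^2$, where $L$ is a subgradient bound on $B$. The $d_\alpha$ are summable, so (10) fails. ■

**Corollary 9** *Assume (A1) and (A2). In (2), let $0\le\lambda_k\le2-\theta$ with $\theta\in(0,1]$, and let the $G_i^k\ge0$ be diagonal with $\sum_iG_i^k\le I$. Then $\{x^k\}$ converges. Suppose also that $G_i^k$ is positive on the support of the subgradient used with it, and let $\varepsilon_i^k$ be its least positive entry, or 1 if it has none. Then the limit lies in $Q_i$ whenever $\sum_k\lambda_k\varepsilon_i^k=\infty$.*

**Proof.** Put $\eta=\theta/3$. For each $i$ and $k$ introduce a job with all its times equal to $k$, with $G_\alpha=(1-\eta)G_i^k$ and with $\lambda_\alpha=\lambda_k/(1-\eta)$. Since $(1-\eta)(2-\eta)\ge2-\theta$, (A3) holds. Also $H_j^k\equiv1$, so (4) becomes (2). Finally, $\omega_\alpha\ge\lambda_k\varepsilon_i^k/2$, by (3) if $f_i(x^k)>0$ and trivially otherwise. Apply Theorem 8. ■

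Theorems 14 and 15 of [17] follow by taking $\varepsilon_i^k\ge\varepsilon$ and $\theta\le\lambda_k\le1$.

Neither (10) nor $\eta>0$ can be dropped. For $f(x)=x$ on $R$, $x^0=1$, $G=1$ and $\lambda_k\in[0,1)$, the limit of (2) is $\prod_k(1-\omega_k)$ with $\omega_k=\lambda_k$. It is feasible if and only if $\sum_k\omega_k=\infty$. For $f(x)=|x|$, $G=1$ and $\lambda_k=2$, the iterates oscillate.

### 4.2 Rates that do not depend on the delays

With unbounded delays there can be no rate in terms of $k$, so we measure time in epochs.

**Definition 10** *Let $0=k_0<k_1<\cdots$ be integers. The intervals $[k_\nu,k_{\nu+1})$ are called epochs if, for every $\nu\ge0$:*

*(E1) $r_{\alpha j}<k_\nu$ implies $w_{\alpha j}<k_{\nu+1}$;*

*(E2) for every $i$, the jobs with $i(\alpha)=i$, $\min_jr_{\alpha j}\ge k_\nu$ and $c_\alpha<k_{\nu+1}$ satisfy $\sum\omega_\alpha\ge1$.*

A division into epochs exists exactly when all writing times are finite and (10) holds for all $i$. Epochs may be arbitrarily long, and the processors need not know where they begin or end.

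**Lemma 11** *Let $[p,q)$ be an epoch, and define $V\in R^n$ by $V_j:=\max_{p\le k\le q}|x_j^k-x_j^q|$. Then*

$$e_q\le\|V\|+\sqrt{2T(p,q)}+\mathrm{dist}(x^q,Q).\tag{11}$$

*If $x^p,\dots,x^q$ lie in a cube with subgradient bound $L$, then, for every $i$,*

$$f_i(x^q)\le L\left(\|V\|+\min\{U(p,q),\sqrt{T(p,q)}\}\right).\tag{12}$$

**Proof.** By (E1), a loan open at time $q$ was read during the epoch. Its value therefore differs from $x_j^q$ by at most $V_j$ if $c_\alpha\ge q$, and by at most $V_j+|y_{\alpha j}-v_{\alpha j}|$ if $p\le c_\alpha<q$. Minkowski's inequality and Lemma 2(i) give $E_q(x^q)^{1/2}\le\|V\|+\sqrt{2T(p,q)}$. Since $E_q^{1/2}$ is 1-Lipschitz, (11) follows.

Among the jobs in (E2) for the index $i$, choose one with the least value $\varphi=f_i(v_\alpha)$. If $\varphi>0$, then summing Lemma 2(ii) over these jobs gives $\varphi\le LU(p,q)$ and $\varphi^2\le L^2T(p,q)$. In either case $\|v_\alpha-x^q\|_\infty\le\|V\|$, and (12) follows. ■

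**Theorem 12** *Fix $\eta$ and functions satisfying (A1) and (A2). Consider runs that satisfy (A3) and are divided into epochs, and let $x^*\in Q$ denote the limit of a run.*

*(i) For every bounded set $X$ there is a sequence $\psi_\nu\to0$ such that every such run with $x^0\in X$ satisfies $\|x^k-x^*\|\le\psi_\nu$ for $k\ge k_\nu$.*

*(ii) If $f_i(x)=|\langle A_i,x\rangle-b_i|$ for all $i$, there is an integer $K$, depending only on the vectors $A_i$ and on $\eta$, such that every such run satisfies*

$$\|x^k-x^*\|\le2\eta^{-1/2}\,2^{-\lfloor\nu/K\rfloor}\,\mathrm{dist}(x^0,Q)\quad\text{for }k\ge k_\nu.$$

**Proof.** By (7), $\|x^k-x^*\|\le2\eta^{-1/2}e_{k_\nu}$ for $k\ge k_\nu$, so it suffices to estimate $e_{k_\nu}$.

We claim that for every cube $B$ and every $\epsilon>0$ there is a $\tau_0>0$ with the following property. If $[p,q)$ is an epoch of any run, $x^p,\dots,x^q\in B$, $v_\alpha\in B$ for $p\le c_\alpha<q$, and $T(p,q)\le\tau_0$, then $e_q\le\epsilon$.

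Otherwise there is a sequence of runs and of such epochs with $T(p,q)\to0$ and $e_q>\epsilon$. Along a subsequence, $x^p$ tends to some $\bar x\in B$. By Lemma 7, $V\to0$ and $x^q\to\bar x$. Then (12) gives $\bar x\in Q$, and (11) gives $e_q\to0$. This contradiction proves the claim.

(i) By (7), all runs starting in $X$ stay in one cube and have $T(0,\infty)\le C$ for one constant $C$. If $N>C/\tau_0$, then one of the first $N$ epochs has $T\le\tau_0$. Hence $e_{k_N}\le\epsilon$ for all these runs.

(ii) Let $p=k_\mu$ and $e_p>0$. The substitution $x\mapsto(x-z^p)/e_p$ turns the run into a run for the homogeneous system, with the same effective weights and epochs, for which $E_p(0)=1$. For this run, $T(p,\infty)\le1/\eta$, and $x^k\in B:=\eta^{-1/2}[-1,1]^n$ for $k\ge p$. By (E1), $v_\alpha\in B$ whenever $c_\alpha\ge k_{\mu+1}$.

Take $\tau_0$ for the homogeneous system, this cube and $\epsilon=1/2$, and put $N=\lceil1/(\eta\tau_0)\rceil$. One of the epochs numbered $\mu+1,\dots,\mu+N$ has $T\le\tau_0$. In the original variables this gives $e_{k_{\mu+K}}\le e_{k_\mu}/2$ with $K=N+1$. ■

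The constants in Theorem 12 come from compactness. To obtain explicit ones we need to control the motion of each variable, however many writes occur. Define

$$\Gamma_j^k:=\frac12\iint|\xi-\xi'|\,d\pi_j^k(\xi)\,d\pi_j^k(\xi').$$

**Lemma 13** *For every $p$ and $j$,*

$$\eta^2\sum_{k\ge p}|x_j^{k+1}-x_j^k|\le\Gamma_j^p+\sum_{c_\alpha\ge p}|u_{\alpha j}|.$$

*Moreover, $\Gamma_j^0=0$ and $\sum_j(\Gamma_j^p)^2\le e_p^2$.*

**Proof.** The quantity $\Gamma_j$ is a sum over unordered pairs of point masses, each pair contributing the product of its masses times its distance. Reading does not change it. Computing moves the mass $g_{\alpha j}$ from $v_{\alpha j}$ to $y_{\alpha j}$, which increases $\Gamma_j$ by at most $|u_{\alpha j}|$.

Writing moves a group of masses to its barycenter. By convexity, the total contribution of the pairs with exactly one member in the group does not increase. The contributions of the pairs inside the group vanish, and before the write they totalled at least

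$$h_j^k\sum_{w_{\alpha j}=k}g_{\alpha j}|y_{\alpha j}-x_j^k|\ge h_j^kH_j^{k+1}|x_j^{k+1}-x_j^k|\ge\eta^2|x_j^{k+1}-x_j^k|.$$

Summing over $k\ge p$ and using $\Gamma_j^k\ge0$ proves the first assertion. The measure $\pi_j^0$ is a point mass, so $\Gamma_j^0=0$. Finally,

$$\Gamma_j^p\le\int|\xi-z_j^p|\,d\pi_j^p(\xi)\le\Big(\int(\xi-z_j^p)^2\,d\pi_j^p(\xi)\Big)^{1/2}.$$

Squaring and summing over $j$ completes the proof. ■

**Theorem 14** *Assume (A1)–(A3) and Slater's condition: $f_i(z)\le-\sigma<0$ for some $z$ and all $i$. Let $x^0\notin Q$ and $R_0=\|x^0-z\|$. Let $L$ be a subgradient bound on the cube $B=z+\eta^{-1/2}R_0[-1,1]^n$, and put*

$$\kappa:=LR_0/\sigma.\tag{13}$$

*(i) For every schedule,*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|_1\le2\kappa\eta^{-2}\,\mathrm{dist}(x^0,Q).$$

*(ii) If the run is divided into epochs and $K=\lceil100\kappa^2\eta^{-5}\rceil$, then its limit $x^*\in Q$ satisfies*

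$$\|x^k-x^*\|\le2\eta^{-1/2}\,2^{-\lfloor\nu/K\rfloor}\,\mathrm{dist}(x^0,Q)\quad\text{for }k\ge k_\nu.$$

**Proof.** By (6), $E_k(z)\le R_0^2$, so $\|x^k-z\|\le\eta^{-1/2}R_0$ and all iterates lie in $B$. Since $f_i(x^0)>0$ for some $i$, we have $\sigma<LR_0$, that is, $\kappa>1$. The cube $z+(R_0/\kappa)[-1,1]^n$ is therefore contained in $B$. On it, $f_i\le-\sigma+LR_0/\kappa=0$ for all $i$, so it is contained in $Q$.

Let $e_p>0$, and put $\vartheta=e_p/R_0\le1$ and $z'=(1-\vartheta)z^p+\vartheta z$. By convexity,

$$z'+(e_p/\kappa)[-1,1]^n\subseteq Q,\qquad E_p(z')^{1/2}\le(1-\vartheta)e_p+\vartheta R_0\le2e_p.$$

Applying (6) at $z'$ gives

$$U(p,\infty)\le2\kappa e_p.\tag{14}$$

Part (i) follows from (14) and Lemma 13 with $p=0$.

For part (ii), fix $p=k_\mu$ with $e_p>0$ and consider the $K$ epochs $\nu=\mu,\dots,\mu+K-1$. Write $T_\nu,U_\nu,V^\nu$ for the quantities of Lemma 11 in the $\nu$-th epoch.

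Let $x=x^{k_{\nu+1}}$ and $\varphi=L(\|V^\nu\|+U_\nu)$. By (12), $f_i(x)\le\varphi$ for all $i$. By convexity, the point $x+\frac{\varphi}{\varphi+\sigma}(z-x)$ lies in $Q$. Hence

$$\mathrm{dist}(x,Q)\le\frac\varphi\sigma\|x-z\|\le\kappa\eta^{-1/2}(\|V^\nu\|+U_\nu).$$

Together with (11) and $\kappa\eta^{-1/2}\ge1$, this yields

$$e_{k_{\nu+1}}\le\sqrt{2T_\nu}+2\kappa\eta^{-1/2}(\|V^\nu\|+U_\nu).\tag{15}$$

We sum (15) over the $K$ epochs. By (7) and (14),

$$\sum_\nu\sqrt{2T_\nu}\le\sqrt{2K/\eta}\;e_p,\qquad\sum_\nu U_\nu\le2\kappa e_p.$$

To treat the remaining term, put $W_j=\sum_{c_\alpha\ge p}|u_{\alpha j}|$. Lemma 13 gives $\sum_\nu V_j^\nu\le\eta^{-2}(\Gamma_j^p+W_j)$. Split each $V_j^\nu$ in the proportion $\Gamma_j^p:W_j$. This gives nonnegative vectors with $V^\nu=Y^\nu+Z^\nu$ and

$$\sum_\nu Y_j^\nu\le\eta^{-2}\Gamma_j^p,\qquad\sum_\nu Z_j^\nu\le\eta^{-2}W_j.$$

We estimate the first part in the Euclidean norm and the second in the $\ell_1$ norm:

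$$\sum_\nu\|Y^\nu\|\le\sqrt K\Big(\sum_j\Big(\sum_\nu Y_j^\nu\Big)^2\Big)^{1/2}\le\eta^{-2}\sqrt K\,e_p,\qquad\sum_\nu\|Z^\nu\|\le\eta^{-2}\sum_jW_j\le2\eta^{-2}\kappa e_p.$$

Since $\{e_k\}$ is nonincreasing, the sum of (15) gives

$$Ke_{k_{\mu+K}}\le\left(\sqrt{2K/\eta}+2\kappa\eta^{-5/2}(\sqrt K+4\kappa)\right)e_p\le\eta^{-5/2}\left(4\kappa\sqrt K+8\kappa^2\right)e_p\le0.48\,Ke_p.$$

Thus $e_{k_{\mu+K}}\le e_{k_\mu}/2$, which also holds trivially if $e_{k_\mu}=0$. The conclusion follows from (7). ■

The order $\kappa^2$ cannot be lowered, even without delays. For $0<\sigma\le1$ take

$$f_{1,2}(x)=\sigma x_1\pm x_2,\qquad x^0=(1,0),\qquad z=(-1,0),\qquad L=1+\sigma,$$

so that $\kappa=2(1+\sigma)/\sigma\le4/\sigma$. Iteration (2) with $G_1^k=G_2^k=I/2$ and $\lambda_k=1$ is a run with $\eta=1/3$, in which every two steps form an epoch. It gives $x^k=(1+\sigma^2)^{-k}x^0$. The error after $\nu$ epochs is therefore at least $\exp(-32\nu/\kappa^2)$, while $\mathrm{dist}(x^0,Q)=1$.

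We close with a choice of weights that exploits sparsity. Let $s_j$ be the number of functions that depend on $x_j$, and let $s=\max_js_j$. Suppose that every job finishes at an earlier step than the one at which the next job for the same constraint begins. Take $\lambda_\alpha=1$ and

$$g_{\alpha j}:=\begin{cases}1/(2s_j),&\text{if }f_{i(\alpha)}\text{ depends on }x_j,\\0,&\text{otherwise.}\end{cases}$$

Then (A3) holds with $\eta=1/2$, and $\omega_\alpha\ge1/(2s)$ by (3).

Suppose that time is divided into *rounds*, that is, consecutive intervals in each of which every constraint has at least one job carried out from start to finish. Grouping the rounds $2s$ at a time produces epochs. Under the hypotheses of Theorem 14, the error is thus at most $\delta\,\mathrm{dist}(x^0,Q)$, for $0<\delta\le1/2$, after

$$O\left(s\,\kappa^2\log(1/\delta)\right)$$

rounds, with an absolute implied constant. The count involves the column sparsity $s$ in place of the number $m$ of constraints, and it holds whatever the relative speeds of the processors.
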